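# SWITCHING OFF WEIGHT ANISOTROPY: THE SAMPLE COST OF AN ISOTROPY PENALTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-layer networks that learn $k$-sparse parity put more weight on the relevant input coordinates than on the others. A recent control experiment suppresses this input feature selection (IFS) with an isotropy penalty. It concludes that IFS is necessary for beating the kernel, and that a network without it falls back to the kernel limit. We analyse this experiment for the exact Langevin posterior of a polynomially wide ReLU network in mean-field scaling. At rescaled penalty strength $h$, the sample complexity is $\Theta(d\min\{1+h,d^k\})$, with no logarithmic gap. Full suppression therefore costs $d^{k+1}$ samples, a factor $d$ **more** than the network's own kernel. For $d\log d\ll h\ll d^k$ we also compute the IFS ratio, including its constant. It tends to one exactly when $h\gg d^3$. Hence, for every even $k\ge6$, slightly more than $d^4$ samples suffice with **no** measurable IFS, while kernels need $d^k$.

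## 1 INTRODUCTION

| Penalty $h$ | IFS ratio after learning | Samples needed | Against the kernel ($d^k$) |
|---|---|---|---|
| $d\log d\ll h\ll d^3$ | $\to\infty$ | $dh$ | better |
| $d^3\ll h\ll d^{k-1}$ | $\to1$ | $dh$ | **better, without IFS** |
| $d^{k-1}\ll h\ll d^k$ | $\to1$ | $dh$ | worse |
| $h=\infty$ | $=1$ | $d^{k+1}$ | **worse by a factor $d$** |

Table 1: Regimes of the penalised posterior for even $k\ge6$.

Sparse parity is the standard example on which networks outperform kernels. Anonymous (2027) attribute the gap to **input feature selection (IFS)**: the first-layer rows attached to relevant coordinates acquire much more energy than the rest. To test causality, their Appendices B.1 and C.2 penalise the variance of the weight magnitudes within each neuron. The test error rises to the kernel level as the penalty grows.

This experiment defines a one-parameter family of learners, and we ask where that family leads. *How many samples does a given amount of isotropy cost, and does the advantage over the kernel disappear together with IFS?* Table 1 gives the answer. Our **contributions** are as follows.

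(i) We **determine the sample and noise thresholds** up to constants for every penalty strength (theorem 3.3).

(ii) We show that **neurons with equal weight magnitudes memorise cheaply**. They interpolate the sample exactly with total weight $O(\sqrt{P/d})$ (theorem 3.2). This is the source of the extra factor $d$.

(iii) We **compute the one-neuron posterior** over a wide range of penalties (theorem 4.1). IFS vanishes at $h\asymp d^3$, whereas the advantage over the kernel vanishes at $h\asymp d^{k-1}$.

## 2 BACKGROUND

### 2.1 Feature learning against the kernel

Without the penalty, sample complexity linear in $d$ is known in closely related models (Wei et al., 2019; Suzuki et al., 2023). For Bayesian networks, Rubin et al. (2025) bound the sample size through the prior probability of alignment with the target. Their rigorous bound becomes trivial at zero noise. Vaintrob & Hänni (2026) characterise mean-field learnability up to polynomial factors, for bounded activations.

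Feature learning can also hurt. Petrini et al. (2022) argue this for smooth targets in fixed dimension, and Chatterji & Long (2022) prove a linear analogue. Closest to our lower bound is the work of Ardeshir et al. (2023) on dense parity. We borrow two of their ideas: averaging over sign flips, and comparing the cost of the target with the cost of memorising. Bubeck et al. (2020) memorise approximately with near-optimal total weight, using biases and unrestricted neurons. Our construction develops their idea of perturbing a random neuron along a label-weighted sum of inputs.

Physics calculations predict that a few outlier neurons can carry the learned function (van Meegen & Sompolinsky, 2025; Baglioni et al., 2026). Theorem 4.1 is a rigorous instance of this picture.

| Work | Learner | Sample bounds | Restricts anisotropy |
|---|---|---|---|
| Suzuki et al. (2023) | mean-field Langevin | upper | No |
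| Ardeshir et al. (2023) | minimum norm | both, with a polynomial gap | No |
| Vaintrob & Hänni (2026) | posterior | both, up to polynomials | No |
| Anonymous (2027) | Langevin training | empirical | Yes |
| **This paper** | **posterior** | **matching up to constants** | **Yes, every $h$** |

Table 2: Closest results on sample complexity.

### 2.2 SGLD setup with the isotropy penalty

Fix an even $k\ge2$ and $S=\{1,\dots,k\}$. Let $d\to\infty$ through even integers. All other parameters may depend on $d$. Constants depend only on $k$, and $A\ll B$ means $A/B\to0$. Limits of random quantities hold in probability over the training set.

The inputs $x_1,\dots,x_P$ are independent and uniform on $\{\pm1\}^d$. The labels are $y_\mu=\chi_S(x_\mu)$, where $\chi_A(x)=\prod_{j\in A}x_j$. Write $\|\cdot\|$ for the Euclidean norm and $\|z\|_P^2=P^{-1}\sum_\mu z_\mu^2$. The network is
$$f(x)=\frac1N\sum_{i=1}^Na_i\,\phi(w_i\cdot x),\qquad\phi(z)=\max(z,0).$$
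This is the model of Anonymous (2027) with $\gamma=\sigma_a=\sigma_w=1$. Their penalty adds $\lambda_h\sum_i\mathrm{Var}_j|w_{ij}|$ to the loss.

Call $w$ **flat** if all $|w_j|$ are equal. Put $w^\flat=(\|w\|_1/d)\,\mathrm{sgn}(w)$, with zero entries given the sign $+1$. Stochastic gradient Langevin dynamics (SGLD) at temperature $2\kappa^2$ has the following stationary law.

> **Penalised SGLD posterior**
> $$p\;\propto\;e^{-N\beta\|f-y\|_P^2/2}\prod_i\pi(a_i,w_i),\qquad\pi(a,w)\propto e^{-a^2/2-d\,\Omega(w)^2/2},$$
> $$\Omega(w)^2=\|w^\flat\|^2+(1+h)\|w-w^\flat\|^2,\qquad h=\frac{\lambda_h}{\kappa^2d^2},\qquad\beta=\frac1{N\kappa^2}.$$

Note that $\|w\|\le\Omega(w)\le\sqrt{1+h}\,\|w\|$. For $h=\infty$ we take the limiting prior, under which $w=r\varepsilon/\sqrt d$ with $r\sim|\mathcal N(0,1/d)|$ and $\varepsilon$ uniform on $\{\pm1\}^d$. Throughout, we assume
$$N\ge(1+\beta)^2P\,d^{k+1}.\tag{1}$$

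Let $\nu$ be the posterior law of one neuron. The posterior mean predictor is $f_\nu(x)=\mathbb E_\nu[a\phi(w\cdot x)]$. We study its feature coefficient, its test error and the IFS ratio:
$$m_S=\mathbb E_x[f_\nu\chi_S],\qquad\mathcal E=\mathbb E_x|f_\nu-\chi_S|,\qquad R_W=\frac{\mathbb E_\nu\|w_S\|^2/k}{\mathbb E_\nu\|w_{S^c}\|^2/(d-k)}.$$
The ratio $R_W$ compares mean row energies and equals one under isotropy. It is $q_{\rm on}/q_{\rm off}$ in Appendix D.7 of Anonymous (2027). We always have $\mathcal E\ge1-m_S$, and the test MSE is at least $(1-m_S)^2$.

## 3 THEORY I: THE SAMPLE COST OF ISOTROPY

The cost of fitting values $z\in\mathbb R^P$ is
$$V_h(z)=\min\Big\{\sum_i|v_i|:\ z_\mu=\sum_iv_i\phi(w_i\cdot x_\mu)\ \forall\mu,\ \ \Omega(w_i)=1\Big\}\le V_\infty(z).$$
The network can fit the labels in two ways, and the penalty acts on them very differently.

### 3.1 The cost of representing the target

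Let $J_A(w)=\mathbb E_x[\phi(w\cdot x)\chi_A(x)]$, and define
$$\Lambda=\frac{\sqrt d}{\max_{\Omega(w)=1}|J_S(w)|},\qquad P_c=d\min\{1+h,\;d^k\}.$$

**Lemma 3.1.** *For all $h\in[0,\infty]$, $\sqrt d\,V_h(y)\le\Lambda$ and $\Lambda^2\asymp P_c$.*

*Proof.* See section A.1. □

### 3.2 The cost of memorising the sample

**Theorem 3.2.** *If $P\le d^{k+1}$, then $\sqrt d\,V_\infty(y)=O_{\mathbb P}(\sqrt P)$.*

*Proof.* See section A.4. □

### 3.3 The threshold

**Theorem 3.3.** *Let $h\in[0,\infty]$ and assume (1).*

*(a) If $P\ll P_c$ or $\beta\ll\sqrt{P_c}$, then $m_S\to0$. Hence $\mathcal E$ and the test MSE are at least $1-o(1)$.*

*(b) If $P\gg P_c$ and $\beta\gg\sqrt{P_c}$, then $\mathcal E\to0$.*

*Proof.* See section A.5. □

**Interpretation.** The penalty raises the cost $\Lambda$ of the target. Memorising still costs $O(\sqrt P)$, because flat neurons pay no penalty. The network learns once $\sqrt P$ overtakes $\Lambda$. Thus the penalty leaves feature learning active: flat neurons can still adapt their signs to the sample.

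## 4 THEORY II: LEARNING WITHOUT IFS

Put $D=2^{1-k}\binom{k-2}{k/2-1}$.

**Theorem 4.1.** *Let $d\log d\ll h\ll d^k$. Then for large $d$,*
$$\Lambda=\frac{\sqrt k}{D}\sqrt{d(1+h)-hk}.$$
*Assume also (1), that $P\gg dh$, and that $m_*:=1-\Lambda/\beta$ is bounded below by a positive constant. Then:*

*(a) $\mathbb E_x|f_\nu-m_*\chi_S|\to0$.*

*(b) $\|\nu-\pi\|_{\rm TV}\to0$.*

*(c) The IFS ratio is*
$$R_W=(1+o(1))\Big(1+\frac{m_*}{D\sqrt k}\sqrt{\frac{d^3}h}\Big).$$

*Proof.* See sections A.6–A.8. □

**Interpretation.** A typical neuron is indistinguishable from a prior sample. In units of $1/(d(1+h))$, these nearly flat neurons give every row the energy $h/d$. A vanishing fraction of neurons adds $\Lambda m_*/k$ to each relevant row. For $h\gg d^3$ the background hides this excess.

## 5 RESULTS

The prior is invariant under permutations and sign flips of the coordinates. Its neural network Gaussian process (NNGP) kernel is therefore a function of $x\cdot x'$ for every $h$. The following baseline is standard.

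**Proposition 5.1.** *Kernel ridge regression with any inner-product kernel and any fixed ridge has $m_S\ge0$ and $\mathbb E\,m_S\le P/\binom dk$. Ridgeless regression with the NNGP kernel of the flat prior has $\mathbb E\,\mathcal E\lesssim\sqrt{d^k/P}$.*

*Proof.* See section A.9. □

Combining this with theorems 3.3 and 4.1 answers the question of the introduction.

**Corollary 5.2 (suppression is worse than the kernel).** *Let $h=\infty$ and $d^k\ll P\ll d^{k+1}$. The NNGP predictor has $\mathcal E\to0$. The network with the same prior has $\mathcal E\ge1-o(1)$ for every $\beta$ and $N$ satisfying (1).*

**Corollary 5.3 (IFS is not necessary).** *Let $k\ge6$, $h=d^3\log d$, $P=d^4\log^2d$ and $\beta=d^3$, and assume (1). The network has $\mathcal E\to0$ and $R_W\to1$. Ridge regression with any inner-product kernel has $\mathcal E\ge1-o(1)$.*

## 6 DISCUSSION

The isotropy penalty does not interpolate between a feature learner and a kernel. Its sample complexity passes the kernel value at $h\asymp d^{k-1}$ and then grows by another factor $d$. A test of whether learning succeeds at $P\ll d^k$ cannot reveal this, since both learners fail there.

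Anisotropic neurons do matter, because forbidding them costs $d^{k+1}$ samples. But they can be so rare that the row energies do not detect them.

**Limitations.** Our results concern the equilibrium mean predictor in mean-field scaling, at the widths in (1). They say nothing about mixing time. The parity simulations tabulated by Anonymous (2027) use $\gamma=1/2$, $d=35$ and $N=512$, so our theorems do not contradict their plots. We locate $P_c$ up to constants only. Our upper bounds control the absolute error, and hence the classification error and the MSE after clipping to $[-1,1]$. Evenness of $k$ is needed because bias-free ReLU networks cannot represent odd parities of degree at least three. Evenness of $d$ is a convenience.

## A PROOFS

We repeatedly use the entropy inequality
$$\mathbb E_\nu F\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^F.\tag{2}$$
By homogeneity, $d\Omega(w)^2$ is $\chi^2_d$ under $\pi$, or $\chi^2_1$ if $h=\infty$. For finite $h$, put $u=\sqrt{d(1+h)}\,w$. Then
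$$d\Omega(w)^2=\|u\|^2-\frac h{1+h}\frac{\|u\|_1^2}d.\tag{3}$$
So under $\pi$ the signs of $u$ are uniform. The vector of magnitudes is distributed as
$$\rho\mathbf 1+g\ \text{ conditioned to be positive},\qquad\rho\sim\mathcal N(0,h/d),\quad g\sim\mathcal N(0,I_d)\ \text{independent}.\tag{4}$$

### A.1 Proof of lemma 3.1

We have $\phi(z)=(z+|z|)/2$. As in Haagerup (1981), write $|z|=\frac2\pi\int_0^\infty(1-\cos tz)t^{-2}dt$. For even $|A|=p\ge2$ this gives
$$J_A(w)=\frac{(-1)^{p/2-1}}\pi\int_0^\infty\prod_{j\in A}\sin(tw_j)\prod_{j\notin A}\cos(tw_j)\,\frac{dt}{t^2}.\tag{5}$$
Suppose $w$ is the indicator of a set of even size $n$ containing $A$. The identity $\sum_{l\in\mathbb Z}(t+l\pi)^{-2}=\sin^{-2}t$ shows that $|J_A(w)|$ equals
$$D_{p,n}:=\frac1\pi\int_0^{\pi/2}\sin^{p-2}t\,\cos^{n-p}t\,dt\;\asymp_p\;n^{-(p-1)/2}.\tag{6}$$
In particular $D_{k,k}=D$. Put $j_k=D/\sqrt k$ and $j_\flat=D_{k,d}/\sqrt d\asymp d^{-k/2}$.

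The function $J_S$ is 1-Lipschitz, so
$$|J_S(w)|\le j_\flat\|w^\flat\|+\|w-w^\flat\|\le\Omega(w)\sqrt{j_\flat^2+1/(1+h)}.$$
Testing $w=\mathbf 1$ and $w=\mathbf 1_S$ gives $\max|J_S|/\Omega\ge\max\{j_\flat,\,j_k/\sqrt{1+h}\}$. Hence $\Lambda^2\asymp P_c$.

For uniform signs $\varepsilon$, we have $\mathbb E_\varepsilon[\chi_S(\varepsilon)\phi((\varepsilon\odot w)\cdot x)]=J_S(w)\chi_S(x)$. Since $\Omega$ is invariant under sign flips, a maximising $w$ gives $V_h(y)\le\Lambda/\sqrt d$. □

We also record that $|J_S(w)|\le|w_1|$, because $J_S$ vanishes when $w_1=0$.

### A.2 The free energy at finite width

**Lemma A.1.** *Under (1), uniformly over samples and $t\in[0,1]$,*
$$\mathcal F:=\mathrm{KL}(\nu\|\pi)+\frac\beta2\|f_\nu-y\|_P^2\le t\sqrt d\,V_h(y)+\frac\beta2(1-t)^2+o(1).$$

*Proof.* The posterior minimises $\mathrm{KL}(\tilde p\|\pi^{\otimes N})+\frac{N\beta}2\mathbb E_{\tilde p}\|f-y\|_P^2$ over laws $\tilde p$. By exchangeability, superadditivity of relative entropy and Jensen's inequality, the minimum is at least $N\mathcal F$. It remains to construct a trial law.

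By Carathéodory's theorem, $ty_\mu=\sum_{i\le n}v_i\phi(\hat w_i\cdot x_\mu)$ with $n\le P+1$, $\Omega(\hat w_i)=1$ and
$$E_0:=\sqrt d\sum_i|v_i|=t\sqrt d\,V_h(y)\le\Lambda.$$
Set $\bar a_i=\mathrm{sgn}(v_i)(N\sqrt d|v_i|)^{1/2}$ and $\bar w_i=(N|v_i|/\sqrt d)^{1/2}\hat w_i$.

Draw $(g_i,\xi_i)\sim\pi$ independently for $i\le N$. For $i\le n$, condition $\xi_i$ to lie in a closed orthant containing $\hat w_i$, and shift the neuron by $(\bar a_i,\bar w_i)$. Call the resulting input weights $w_i$.

On an orthant, $\Omega$ obeys the triangle inequality. Also $\mathbb E\,\Omega(\xi_i)^2\le1$. Hence
$$\mathrm{KL}(\tilde p\|\pi^{\otimes N})\le\sum_{i\le n}\Big[\frac{\bar a_i^2+d\Omega(\bar w_i)^2}2+d\Omega(\bar w_i)+d\log2\Big]\le NE_0+\sqrt{ndNE_0}+nd.$$
At a training point $x$,
$$f-ty=\frac1N\sum_{i\le n}\bar a_i\big[\phi(w_i\cdot x)-\phi(\bar w_i\cdot x)\big]+\frac1N\sum_{i\le N}g_i\phi(w_i\cdot x).$$
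The two terms have second moments at most $ndE_0/N$ and $2(d+E_0)/N$. After division by $N$, the total error in the objective is therefore $O\big((1+\beta)\sqrt{Pd(1+E_0)/N}\big)$. This tends to zero by (1), since $E_0\lesssim d^{(k+1)/2}$. □

### A.3 Consequences of an entropy bound

**Lemma A.2.** *If $\mathrm{KL}(\nu\|\pi)\le K$, then $m_S^2\lesssim(K+1)(K+\Lambda)/\Lambda^2$.*

*Proof.* We have $m_S^2\le\mathbb E_\nu a^2\cdot\mathbb E_\nu J_S^2$. By (2), $\mathbb E_\nu a^2\lesssim K+1$ and $\mathbb E_\nu d\Omega^2\lesssim K+d$.

If $h\ge d$, use $J_S^2\le d\Omega^2/\Lambda^2$ and $d\lesssim\Lambda$.

Let $h<d$. A Gaussian conditioned on a convex set retains its concentration inequality for Lipschitz functions (Bakry–Émery). By (4), $|u_1|$ is thus subgaussian about its mean under $\pi$, with variance proxy $1+h/d\le2$. Its squared mean is at most $(1+h)\mathbb E_\pi\|w\|^2\le1+h\lesssim\Lambda$. So (2) gives $\mathbb E_\nu u_1^2\lesssim K+\Lambda$. Finally, $J_S^2\le w_1^2\asymp u_1^2/\Lambda^2$. □

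The next lemma adapts the Rademacher bound for entropy balls (Chen et al., 2020; Suzuki et al., 2023) to unbounded neurons.

**Lemma A.3.** *For any fixed function $f_0$,*
$$\mathbb E\sup_{\mathrm{KL}(\nu'\|\pi)\le K}\Big(\mathbb E_x|f_{\nu'}-f_0|-\frac1P\sum_\mu|f_{\nu'}-f_0|(x_\mu)\Big)_+\lesssim\frac{K+1+\|f_0\|_\infty}{\sqrt P}.$$

*Proof.* The class contains $f_\pi=0$, whose deviation has mean absolute value at most $\|f_0\|_\infty/\sqrt P$. Subtract this deviation, so that the supremum becomes nonnegative. By symmetrisation and contraction, it suffices to show $\mathbb E\sup\mathbb E_{\nu'}[aF(w)]\lesssim K+1$, where
$$F(w)=P^{-1/2}\sum_\mu e_\mu\phi(w\cdot x_\mu)$$
and the $e_\mu$ are random signs.

Contraction also gives $\mathbb EM\le2\sqrt d$ for $M=\sup_{\|w\|\le1}|F(w)|$. We split
$$F^2\le F^2\mathbb 1_{\|w\|\le3}+M^2\Omega^2\mathbb 1_{\Omega>3}.$$
Since $\mathbb E_\pi\exp(d\Omega^2\mathbb 1_{\Omega>3}/4)\le1+2^de^{-9d/8}\le2$, inequality (2) yields
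$$\mathbb E_{\nu'}F^2\lesssim K+\log\mathbb E_\pi\exp\big(cF^2\mathbb 1_{\|w\|\le3}\big)+M^2(K+1)/d.$$
For fixed $\|w\|\le3$, $F(w)$ is subgaussian with an absolute constant. For small $c$, the logarithm therefore has bounded expectation by Jensen's inequality. Cauchy–Schwarz and $\mathbb E_{\nu'}a^2\lesssim K+1$ finish the proof. □

### A.4 Proof of theorem 3.2

For $\alpha\in\mathbb R^P$ and $\varepsilon\in\{\pm1\}^d$, put $F_\alpha(\varepsilon)=\sum_\mu\alpha_\mu\phi(\varepsilon\cdot x_\mu)$. Linear programming duality gives
$$\max_\varepsilon|F_\alpha(\varepsilon)|\ge M\|\alpha\|\ \ \forall\alpha\quad\Longrightarrow\quad V_\infty(z)\le\sqrt d\,\|z\|/M\ \ \forall z.\tag{7}$$

**Step 1: A crude bound for arbitrary values.** Let $p=2k+4$. The matrix $\binom dp^{-1}\sum_{|A|=p}\chi_A(x_\mu)\chi_A(x_{\mu'})$ has expected squared Frobenius distance at most $P^2/\binom dp\to0$ from the identity. By Parseval and (6), with probability tending to one,
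$$\mathbb E_\varepsilon F_\alpha^2\ge\tfrac12D_{p,d}^2\tbinom dp\|\alpha\|^2\gtrsim d\|\alpha\|^2\quad\text{for all }\alpha.$$
Hence
$$V_\infty(z)\lesssim\|z\|\quad\text{for all }z.\tag{8}$$

**Step 2: Small samples.** We have $F_\alpha(\varepsilon)-F_\alpha(-\varepsilon)=\varepsilon\cdot\sum_\mu\alpha_\mu x_\mu$. So $\max|F_\alpha|\ge\frac12\|\sum_\mu\alpha_\mu x_\mu\|_1$.

For a unit vector $\alpha$, this $\ell_1$ norm is a sum of $d$ independent subgaussian variables with mean in $[1/\sqrt2,1]$. It lies within $d/10$ of its mean with probability $1-2e^{-cd}$. A union bound over a $1/10$-net gives (7) with $M\asymp d$, provided $P\le c_1d$ for a small constant $c_1$. This proves the theorem in that range.

For $c_1d<P<d$, enlarge the sample to $d$ points. From now on, $P\ge d$.

**Step 3: A weight function without low frequencies.** Put $n=d/2$ and
$$\theta=\sin(P^{-1/2})\cos^{P-1}(P^{-1/2})\asymp P^{-1/2},\qquad G(s,t)=\tfrac12[\phi(s+t)-\phi(s-t)].$$
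Let $\Gamma(s)=\mathbb EG(s,t)$, where $t$ is a sum of $n$ independent signs of mean $\theta$. We claim that some permutation-symmetric $H:\{\pm1\}^n\to[-1,1]$ satisfies
$$\hat H(A)=0\ \text{ if }\min(|A|,n-|A|)<p,\qquad m_0:=\mathbb E_\xi\big[H(\xi)\Gamma(\textstyle\sum_j\xi_j)\big]\gtrsim n\theta.\tag{9}$$

Differentiating in the mean of the signs shows that $\Gamma(s)/(n\theta)$ is the average over $\theta'\in[-\theta,\theta]$ of
$$\tfrac12\mathbb E[\phi(s+t'+1)-\phi(s+t'-1)].$$
Here $t'$ is a sum of $n-1$ independent signs of mean $\theta'$, so $\mathbb Et'^2\le2n$. Thus $\Gamma/(n\theta)$ is nondecreasing. It tends to $0$ and $1$ as $s/\sqrt n\to-\infty$ and $+\infty$, uniformly in $n$ and $P$.

By $L^1$–$L^\infty$ duality, the best value of $m_0/(n\theta)$ is the $L^1$ distance from $\Gamma/(n\theta)$ to the span of the excluded characters. Both optimisers may be taken symmetric. On the half-cube $\prod_j\xi_j=1$, the best approximant is then a polynomial of degree below $p$ in $\sum_j\xi_j/\sqrt n$. On that half-cube, this variable converges to a standard Gaussian with all its moments.

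Suppose the distance tended to zero along a subsequence. The polynomials would have bounded coefficients. By Helly's selection theorem, a limiting polynomial would agree almost everywhere with a monotone function that has limits $0$ and $1$. This is impossible, so (9) holds.

**Step 4: The network.** Split $x=(x',x'')$ into two blocks of length $n$, with $S$ in the first. Draw a flat neuron $(\varepsilon',\varepsilon'')$ as follows.

1. Choose $\varepsilon'\in\{\pm1\}^n$ uniformly.
2. Choose independent signs $b_\mu$ with means $y_\mu H(\varepsilon'\odot x'_\mu)$.
3. Choose independent signs $\varepsilon''_j$ with means $\sin\big(P^{-1/2}\sum_\mu b_\mu x''_{\mu j}\big)$.

Let $f_1(x)=\mathbb E\,G(\varepsilon'\cdot x',\varepsilon''\cdot x'')/m_0$, averaged over these draws. This is a flat network of cost at most $\sqrt d/m_0\lesssim\sqrt{P/d}$.

Call $\zeta=(\varepsilon',b)$ the seed. Its law depends only on the first blocks. The matrix $B=\mathbb E_\zeta[bb^\top]$ has unit diagonal, and its other entries are
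$$y_\mu y_{\mu'}\sum_A\hat H(A)^2\chi_A(x'_\mu\odot x'_{\mu'}).$$
By symmetry and (9), their second moments are $\sum_A\hat H(A)^4\le1/\binom np$. So $\|B\|_{\rm op}\le2$ with probability tending to one. Fix first blocks for which this holds.

**Step 5: Mean and variance over the second blocks.** Fix $\mu$. Given $\zeta$, the signs $X_j=\varepsilon''_jx''_{\mu j}$ are independent with mean $b_\mu\theta$. Since $G$ is odd in $t$, we get $\mathbb Ef_1(x_\mu)=y_\mu$ exactly.

Take a second, independent draw on the same data, marked by tildes. Put $q=b\cdot\tilde b/P$ and $\tau=-\frac P2\log\cos(2/\sqrt P)$, so that $\tau\to1$. Given both seeds, the pairs $(X_j,\tilde X_j)$ are independent across $j$. The product formula for sines gives
$$\mathbb EX_j\tilde X_j=\tfrac12\big[e^{-\tau(1-q)}-e^{-\tau(1+q)}\big]=e^{-\tau}\sinh(\tau q).$$
Their correlation coefficient is therefore $\varrho=\tau e^{-\tau}q+O(q^2+1/P)$.

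Expand $G(\varepsilon'\cdot x'_\mu,\sum_jX_j)$ in the orthonormal product basis of these biased signs. Its variance is at most $n$, since $G$ is 1-Lipschitz in $t$. Its $n$ first-order coefficients share a value $\ell(\zeta)$, so $|\ell|\le1$. Basis functions with the same index set $A$ have correlation $\varrho^{|A|}$ across the two draws, and all other pairs are uncorrelated. Hence
$$\mathrm{Cov}(G,\tilde G\mid\zeta,\tilde\zeta)=n\varrho\,\ell(\zeta)\ell(\tilde\zeta)+O(n\varrho^2).$$
Averaging over the seeds, we use
$$0\le\mathbb E[q\,\ell(\zeta)\ell(\tilde\zeta)]=\frac{\|\mathbb E[b\,\ell]\|^2}P\le\frac{\|B\|_{\rm op}}P\le\frac2P,\qquad\mathbb Eq^2=\frac{\|B\|_F^2}{P^2}\le\frac4P.$$
It follows that $\mathrm{Var}f_1(x_\mu)\lesssim n/(Pm_0^2)\lesssim1/d$.

The residual vector $y-f_1$ thus has Euclidean norm $O_{\mathbb P}(\sqrt{P/d})$. By (8), it can be fitted exactly at a cost of the same order. □

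### A.5 Proof of theorem 3.3

(a) If $P\ll P_c$, lemma A.1 with $t=1$ and theorem 3.2 give $\mathrm{KL}(\nu\|\pi)=O_{\mathbb P}(\sqrt P)=o_{\mathbb P}(\Lambda)$. If $\beta\ll\sqrt{P_c}$, the choice $t=0$ gives $\mathrm{KL}(\nu\|\pi)=o(\Lambda)$. In both cases lemma A.2 shows that $m_S\to0$, since $\Lambda\to\infty$.

(b) Lemmas 3.1 and A.1 with $t=1$ give $\mathrm{KL}(\nu\|\pi)\le\Lambda+1$ and $\|f_\nu-y\|_P^2\le2(\Lambda+1)/\beta$. By lemma A.3,
$$\mathbb E\,\mathcal E\lesssim\sqrt{\Lambda/\beta}+\Lambda/\sqrt P\to0.\qquad\square$$

### A.6 The target coupling has a sharp maximum

Let $\mathcal L$ be the set of vectors that vanish off $S$ and have equal magnitudes on $S$. Lemma D.4 of Anonymous (2027) identifies such vectors as optimal. We need the stronger fact that leaving $\mathcal L$ incurs a first-order loss.

**Lemma A.4.** *There is $\eta=\eta(k)\in(0,1)$ such that, for all $w$,*
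$$|J_S(w)|/j_k\le\|w_S\|-\eta\min\{\|w_S\|,\mathrm{dist}(w,\mathcal L)\}.$$

*Proof.* By symmetry and homogeneity, assume $w_S\ge0$ and $\|w_S\|=1$. Write $w=\tau\mathbf 1_S+v$ with $v\perp\mathbf 1_S$. Then $\tau D\le j_k$ and $\mathrm{dist}(w,\mathcal L)\le\|v\|$. Let $\delta>0$ be a small constant.

**Case 1: $\|v\|\le\delta$.** Here $\tau\ge1/(2\sqrt k)$. The sum $s=\sum_{j\in S}x_j$ is even, so
$$|w\cdot x|=\tau|s|+\mathbb 1_{s\ne0}\,\mathrm{sgn}(s)\,v\cdot x+\mathbb 1_{s=0}|v\cdot x|+O\big((v\cdot x)^2/\tau\big).$$
The second term is orthogonal to $\chi_S$, by permutation symmetry and $v\perp\mathbf 1_S$.

On $\{s=0\}$ we have $\chi_S=(-1)^{k/2}$, which is opposite to the sign of $J_S(\mathbf 1_S)$ in (5). Moreover $\mathbb E[\mathbb 1_{s=0}|v\cdot x|]\gtrsim\|v\|$. Indeed, given $s=0$, the contributions of $v_S$ and $v_{S^c}$ are independent and centred. The first is controlled because balanced sign vectors span $\mathbf 1_S^\perp$ in $\mathbb R^S$, and the second by Khintchine's inequality.

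For small $\delta$, it follows that $|J_S(w)|\le\tau D-c\|v\|$.

**Case 2: $\|v\|>\delta$.** We must show $|J_S(w)|\le j_k-c$. By (5), Hölder's inequality and the AM–GM inequality,
$$|J_S(w)|\le\frac1\pi\int_0^\infty\prod_{j\in S}|\sin tw_j|\frac{dt}{t^2}\le D\prod_{j\in S}w_j^{1/k}\le j_k.$$
If $\|v_S\|\ge\delta/2$, the last inequality has a uniform gap by compactness.

Otherwise $\|w_{S^c}\|\ge\delta/2$, and $w_j\in[1/(2\sqrt k),1]$ for $j\in S$. Let $t$ be uniform on $[1/2,1]$, and put $I(t)=\sum_{j\notin S}\sin^2tw_j$. Since
$$\sin^2tw_j\le\min(w_j^2,1)\asymp\mathbb E\sin^2tw_j,$$
we have $I\lesssim\mathbb EI$ and $\mathbb EI\gtrsim1$. So $I\gtrsim1$ on a set of $t$ of measure bounded below. On this set, $\prod_{j\notin S}|\cos tw_j|\le e^{-I/2}\le1-c$, while the sine product is bounded below. The first inequality then has a uniform gap. □

### A.7 The prior at the critical tilt

Assume $d\log d\ll h\ll d^k$. Put
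$$\omega^2=1-\frac{hk}{d(1+h)},\qquad\Lambda_0=\frac{\omega\sqrt{d(1+h)}}{j_k}.$$
Let $\sigma=\|u_{S^c}\|$, and let $r$ be the mean of $|u_j|$ over $j\notin S$. Define
$$T=\frac{\sigma^2}{1+h},\qquad Q=\sum_{j\notin S}(|u_j|-r)^2,\qquad\Xi=T+Q/d.$$

**Lemma A.5.** *Let $\Delta$ be continuous and positively homogeneous, with*
$$|\Delta(w)|\le\delta_d\min\{\|w\|/\sqrt h,\ \|w_{S^c}\|\},\qquad\delta_d\to0.\tag{10}$$
*Put $U=\Lambda_0(J_S+\Delta)$. Then $U\to0$ in $\pi$-probability, $\mathbb E_\pi e^{U^2/2}\to1$, and $\mathbb E_\pi e^{U^2/2+c_0\Xi}=O(1)$ for some $c_0>0$.*

*Proof.* In the rescaled variables, $U(w)=\omega(J_S+\Delta)(u)/j_k$.

**Step 1: The region $\sigma\le\|u_S\|$ is negligible.** Lemma A.4 and (10) give $|U|\le\omega(\|u_S\|-\eta\sigma/2)$ here. Together with (3), this yields
$$U^2\le\omega^2\|u_S\|^2-\tfrac\eta4\sigma\|u_S\|,\qquad d\Omega^2\ge\omega^2\|u_S\|^2-2\sqrt{k/d}\,\sigma\|u_S\|+Q_0,$$
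where $Q_0=\sigma^2-\|u_{S^c}\|_1^2/d\ge0$. Also $\Xi\le2\sigma^2/d$. For $c_0\le1$ and large $d$, therefore,
$$\exp\big(U^2/2+c_0\Xi-d\Omega^2/2\big)\le\exp\big(-Q_0/2-\eta\sigma\|u_S\|/10\big).$$
Integrating over $\|u_S\|\ge\sigma$ leaves at most $C\sigma^{-k}\exp\big(-\frac12(Q_0+\eta\sigma^2/10)\big)$.

On each orthant, $Q_0+\eta\sigma^2/10$ is a quadratic form. It has $d-k-1$ eigenvalues equal to $1+\eta/10$ and one in $[\eta/10,2]$. Under the corresponding Gaussian, $\sigma^{-k}$ has bounded mean. The whole integral is thus at most $C2^d(2\pi)^{d/2}(1+\eta/10)^{-d/2}$.

The conditioning event in (4) has probability tending to $1/2$, since $h/d\gg\log d$. So the normalising constant of the prior is $(\frac12+o(1))\,2^d(2\pi)^{d/2}\sqrt{1+h}$. The region contributes $O(e^{-cd})$.

**Step 2: A bound on the remaining region.** Put $Y=\mathbb 1_{\sigma>\|u_S\|}|J_S(u)|/j_k$, which depends only on the magnitudes of $u$. Lemma A.4 gives $Y\le(1-\eta)\|u_S\|$. Represent the magnitudes by (4), and let $Z=|\rho|\sqrt{d/h}$. On the remaining region,
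$$|U|\le Y+o(1)\big(Z+\|g\|/\sqrt d\big),\qquad\Xi\le2Z^2+3\|g\|^2/d.\tag{11}$$
In bounding expectations of the right-hand sides, we may drop the conditioning and take $u=\rho\mathbf 1+g$, at the cost of a factor $3$.

Define the convex set
$$\mathcal G_\rho=\big\{g:\ \|g\|\le|\rho|\sqrt d/4,\ \ \|g_S\|\le2\sqrt k|\rho|/\eta\big\}.$$
If $|\rho|\le8$ or $g\notin\mathcal G_\rho$, then $\|u_S\|\le\sqrt k|\rho|+\|g_S\|$ implies
$$Y\le(1-\eta/2)\|g_S\|+C\big(1+\|g\|/\sqrt d\big).\tag{12}$$

**Step 3: The typical case.** Let $|\rho|>8$ and $g\in\mathcal G_\rho$. Then $\|u_S\|_1\lesssim|\rho|$, and at least $d/2$ coordinates outside $S$ have $|u_j|\ge|\rho|/2$.

A random signed sum with $n$ coefficients of size at least $b$ lies in any open interval of length $2b$ with probability $O(n^{-1/2})$ (Erdős, 1945). Hence
$$\mathbb P_x\big(|u_{S^c}\cdot x_{S^c}|\le\|u_S\|_1\big)\lesssim d^{-1/2}.$$
Outside this event, any directional derivative of $\phi(u\cdot x)$ is affine in $x_S$, and so is orthogonal to $\chi_S$. By Cauchy–Schwarz, $g\mapsto J_S(\rho\mathbf 1+g)$ is $O(d^{-1/4})$-Lipschitz on $\mathcal G_\rho$. Compose it with the projection onto $\mathcal G_\rho$ to obtain a function $\tilde J$ with the same Lipschitz constant everywhere.

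By (5) and (6),
$$|\mathbb E_gJ_S(\rho\mathbf 1+g)|=\frac1\pi\int_0^\infty\sin^k(\rho t)\cos^{d-k}(\rho t)\,e^{-dt^2/2}\frac{dt}{t^2}\le|\rho|D_{k,d}\lesssim Z\sqrt{h/d^k}.$$
The functions $J_S$ and $\tilde J$ differ only off $\mathcal G_\rho$, which has probability $O(e^{-c\rho^2})$. There they differ by $O(|\rho|+\|g_S\|)$. With $W=(\tilde J-\mathbb E_g\tilde J)/j_k$, we get in this case
$$Y\le o(1)Z+Ce^{-c\rho^2}+|W|.\tag{13}$$
Given $\rho$, Gaussian concentration shows that $W$ is subgaussian with variance proxy $O(d^{-1/2})$.

**Step 4: Conclusion.** The case of Step 3 has probability tending to one, and $|\rho|\to\infty$ in probability. So $U\to0$ in probability.

For fixed $t<1/2$, the variables $e^{t\|g_S\|^2}$ and $e^{tZ^2}$ have bounded means. For every fixed $t$, so do $e^{t\|g\|^2/d}$ and $e^{tW^2}$ once $d$ is large. By (11)–(13) and Hölder's inequality, $e^{U^2/2+c_0\Xi}\mathbb 1_{\sigma>\|u_S\|}$ is bounded in $L^{1+c}(\pi)$ for small $c_0,c>0$. Uniform integrability gives the remaining claims. □

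By continuity and homogeneity, finiteness of $\mathbb E_\pi e^{U^2/2}$ forces
$$|U(w)|\le\sqrt d\,\Omega(w)\quad\text{for all }w.\tag{14}$$
For $\Delta=0$, equality holds at $w=\mathbf 1_S$. Hence $\Lambda=\Lambda_0$ for large $d$, which is the first claim of theorem 4.1.

### A.8 Proof of theorem 4.1

**Step 1: A dual certificate.** For $\xi\in\{\pm1\}^S$, let $n_\xi$ count the samples with $x_{\mu,S}=\xi$. All these counts are positive with probability tending to one. Give each such sample the weight $p_\mu=1/(2^kn_\xi)$.

Then $\sum_\mu p_\mu=1$. The relative fluctuations of the counts are $O_{\mathbb P}(P^{-1/2})$ and sum to zero, so $P\sum_\mu p_\mu^2=1+O_{\mathbb P}(1/P)$. Put $\alpha_\mu=\Lambda p_\mu y_\mu$, and define $U$ and $\Delta$ by
$$U(w)=\sum_\mu\alpha_\mu\phi(w\cdot x_\mu)=\Lambda(J_S+\Delta)(w).$$
The choice of weights makes $\Delta$ vanish on vectors supported on $S$.

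Given the patterns $x_{\mu,S}$, the function $\Delta$ is a signed average of $2^k$ centred empirical processes. Symmetrisation and contraction give $\sup_{\|w\|\le1}|\Delta|=O_{\mathbb P}(\sqrt{d/P})$.

Almost everywhere, $\partial_j\Delta$ is the analogous process for the functions $x_j\mathbb 1_{w\cdot x>0}$. These halfspaces have VC dimension at most $d$, so its squared supremum has mean $O(d/P)$ when all $n_\xi\asymp P$. Hence $\Delta$ has Lipschitz constant $O_{\mathbb P}(d/\sqrt P)$.

Since $P\gg dh\gg d^2$, condition (10) holds with probability tending to one for some $\delta_d\to0$. We work on this event.

Let $\Psi=\log\mathbb E_\pi e^{aU}=\log\mathbb E_\pi e^{U^2/2}$, and let $\nu_0=e^{aU-\Psi}\pi$. Lemma A.5 and Scheffé's lemma give
$$\Psi\to0,\qquad\|\nu_0-\pi\|_{\rm TV}\to0,\qquad\mathbb E_{\nu_0}e^{c_0\Xi}=O(1).\tag{15}$$

**Step 2: The duality gap vanishes.** Put $z_\mu=f_\nu(x_\mu)$ and $z_0=y-P\alpha/\beta$. We have $\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu\|\nu_0)+\alpha\cdot z-\Psi$. Completing the square gives
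$$\mathcal F=\mathrm{KL}(\nu\|\nu_0)+\frac\beta2\|z-z_0\|_P^2+\alpha\cdot y-\frac{P\|\alpha\|^2}{2\beta}-\Psi.$$
The last three terms sum to $\Lambda-\Lambda^2/(2\beta)+o(1)$. Lemma A.1 with $t=m_*$ bounds $\mathcal F$ above by the same quantity. Therefore
$$\mathrm{KL}(\nu\|\nu_0)+\frac\beta2\|z-z_0\|_P^2\to0.\tag{16}$$
Pinsker's inequality and (15) prove (b).

Equation (16) also gives $\|z-m_*y\|_P\to0$. Since $\mathrm{KL}(\nu\|\pi)\le\Lambda+1\ll\sqrt P$, lemma A.3 with $f_0=m_*\chi_S$ proves (a).

**Step 3: The total energy.** By (16), both $\mathbb E_\nu[aU]=\alpha\cdot z$ and $\mathrm{KL}(\nu\|\pi)$ equal $(1+o(1))\Lambda m_*$. Put $A_1=\mathbb E_\nu a^2$ and $A_2=\mathbb E_\nu d\Omega^2$. For fixed $\delta\in(0,1)$, equations (14) and (2) give
$$\sqrt{A_1A_2}\ge\mathbb E_\nu[aU],\qquad(1-\delta)\frac{A_1+A_2}2\le\mathrm{KL}(\nu\|\pi)+\frac{d+1}2\log\frac1\delta.$$
Since $d\ll\Lambda$ and $\delta$ is arbitrary, the arithmetic and geometric means of $A_1$ and $A_2$ are both asymptotic to $\Lambda m_*$. Hence $A_2\sim\Lambda m_*$.

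**Step 4: The irrelevant rows.** Apply (2) with reference measure $\nu_0$, and use (15) and (16). This gives
$$\mathbb E_\nu Q=O(d),\qquad\mathbb E_\nu[T\mathbb 1_{T>M}]\le Ce^{-c_0M/2}+o(1)\quad\text{for each fixed }M.$$
By (4), $T$ converges in law to $\chi_1^2$ under $\pi$. By (b), the same holds under $\nu$. The displayed uniform integrability then gives $\mathbb E_\nu T\to1$. Since $\sigma^2=(d-k)r^2+Q$ and $d\ll h$,
$$\frac{\mathbb E_\nu\sigma^2}{d-k}\sim\mathbb E_\nu r^2\sim\frac hd.\tag{17}$$

**Step 5: The relevant rows.** Let $X=\sum_{j\in S}(|u_j|-r)^2$. Then $\|u-u^\flat\|^2=Q+(1+O(k/d))X$ and $\|u^\flat\|^2\lesssim\sigma^2+X$. So
$$d\Omega^2=(1+o(1))X+Q+O(T).$$
Steps 3 and 4 imply $\mathbb E_\nu X\sim\Lambda m_*$.

Next, $\|u_S\|^2=kr^2+X+O(r\sqrt X)$. By (4), $X$ is tight under $\pi$, and hence under $\nu$. Also $r^2\lesssim(h/d)T$. The uniform integrability of $T$ therefore gives
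$$\mathbb E_\nu[r\sqrt X]\le\Lambda^{1/4}\mathbb E_\nu r+\big(\mathbb E_\nu[r^2\mathbb 1_{X>\sqrt\Lambda}]\;\mathbb E_\nu X\big)^{1/2}=o\big(\sqrt{\Lambda h/d}\big).$$
Thus $\mathbb E_\nu\|u_S\|^2/k\sim h/d+\Lambda m_*/k$. Dividing by (17) and using $\Lambda\sim\sqrt{kdh}/D$ proves (c). □

### A.9 Proof of proposition 5.1

An inner-product kernel has the form $\sum_A\lambda_{|A|}\chi_A(x)\chi_A(x')$ with $\lambda_{|A|}\ge0$. Let $\mathcal K$ be its Gram matrix, let $\tau\ge0$ be the ridge, and put $y_A=(\chi_A(x_\mu))_\mu$.

Trained on the target $\chi_A$, the predictor has feature coefficient $m_A=\lambda_{|A|}y_A^\top(\mathcal K+\tau I)^+y_A\ge0$. These coefficients sum to $\mathrm{tr}[\mathcal K(\mathcal K+\tau I)^+]\le P$. Permutation symmetry gives $\mathbb E\,m_S\le P/\binom dk$.

Up to scale, the NNGP kernel of the flat prior is $\mathbb E_\varepsilon[\phi(\varepsilon\cdot x)\phi(\varepsilon\cdot x')]/d$. It has diagonal $1/2$ and eigenvalue $\lambda_k=j_\flat^2$. So $\chi_S$ has Hilbert norm $1/j_\flat\asymp d^{k/2}$, and the minimum-norm interpolant has norm no larger. The ball of this radius has Rademacher complexity $O(\sqrt{d^k/P})$. This bounds $\mathbb E\,\mathcal E$, because the training error is zero. □
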